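# When Reuse Backfires: Sharp Working-Set Exponents for Δ-Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Δ-GS-s rule of Fang, Fan, Sun and Friedlander tries to keep greedy coordinate descent sparse. It admits a new coordinate only when its score is at least $\Delta^{-1/2}$ times every score in the working set. We ask how many coordinates the rule may use before it solves a LASSO problem to accuracy $\epsilon$, and determine the worst-case exponent for every $\Delta$. Decreasing $\Delta$ makes the worst case worse: the count rises from about $\epsilon^{-2.74}$ at $\Delta=1$ to $\epsilon^{-3}$ for every $\Delta\le 1/4$, although the limiting algorithm at $\Delta=0$ needs only $O(1/\epsilon)$ coordinates. The hard instances are strongly convex and have 2-sparse solutions. We then let $\Delta$ decay like the $p$th power of the inverse working-set size, and show that the exponent becomes exactly $\max\{1,3/(1+p)\}$. Quadratic decay is therefore the threshold for optimal sparsity.

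## 1 Introduction

Greedy coordinate descent (GCD), started at zero, often solves a sparse problem after touching few coordinates. Fang et al. (2020) study the set of touched coordinates, called the working set. To shrink it, they propose Δ-GCD, which prefers coordinates that it has already used. At $\Delta=1$ this is standard GCD. As $\Delta\to0$ on a fixed nondegenerate instance, its working set converges to that of the totally corrective greedy algorithm. In their experiments, smaller values of $\Delta$ give smaller working sets.

For least squares, the two endpoints are matching pursuit and orthogonal matching pursuit, whose guarantees are very different. To reach accuracy $\epsilon$, the first may need about $\epsilon^{-2.74}$ coordinates, while the second needs $O(1/\epsilon)$. How small must $\Delta$ be for Δ-GCD to inherit the better guarantee?

We show that no constant is small enough, and that every constant $\Delta<1$ has a strictly worse exponent than $\Delta=1$. We also find the rate at which $\Delta$ must decay to recover the optimal exponent. Our upper bounds involve no dimension, strong convexity constant, or identification margin. All proofs are in the supplement.

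## 2 Related Work

### 2.1 Greedy coordinate descent

Nutini et al. (2015) and Karimireddy et al. (2019) analyze the Gauss–Southwell rule in the geometry of the 1-norm. Their rates depend on strong convexity or on the size of a level set. Fang et al. (2020) bound the working set of standard GCD in terms of identification margins. Their rate for Δ-GCD is expressed through the size of its working set, for which they give no bound at a given $\Delta<1$.

### 2.2 Matching pursuit

DeVore and Temlyakov (1996) show that $O(\epsilon^{-3})$ steps of matching pursuit (Mallat and Zhang, 1993) suffice, as do $O(1/\epsilon)$ steps of its orthogonal version. Konyagin and Temlyakov (1999) and Sil'nichenko (2004) lower the first exponent, finally to $2.73\ldots$. Klusowski and Siegel (2023), building on Livshitz and Temlyakov (2003) and Livshits (2009), prove that this value is sharp. It corresponds to a residual norm of order $t^{-0.182\ldots}$ after $t$ steps.

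Without regularization, Δ-GCD is a weak greedy algorithm with parameter $\sqrt\Delta$. That theory gives the exponent $1+2/\sqrt\Delta$ (Temlyakov, 2000; see also Spivak and Temlyakov, 2026), which diverges as $\Delta\to0$.

Our upper bounds adapt two ideas from this literature: the potential of DeVore and Temlyakov, and the comparison of residuals at two times that underlies its refinements. From the earlier lower bounds we take the use of self-similar residuals and two-column targets. Those constructions select each column once. Ours must get columns past the admission test and then reuse them many times.

### 2.3 Other rules that reuse coordinates

The recursive greedy algorithm of Livshits (2006) revisits earlier columns by a different criterion. Blended matching pursuit (Combettes and Pokutta, 2019) uses a test similar to Δ-GS-s, but takes gradient steps on the active span, and its constants depend on the geometry of the dictionary.

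## 3 Problem statement

We consider

$$\min_{x\in\mathbb R^d}\ F(x):=\tfrac12\|Ax-b\|_2^2+\lambda\|x\|_1,\qquad\lambda\ge0.\tag{1}$$

An instance is *normalized* if:

- the columns $a_i$ of $A$ have unit norm;
- some least-squares solution $x^\sharp$ satisfies $\|x^\sharp\|_1\le1$.

The second condition only fixes the scale. In general, $\epsilon$ should be read as $\epsilon/\|x^\sharp\|_1^2$. We write $E_t=F(x^t)-F^*$ for the gap. The *score* of coordinate $i$ is

$$Q_i(x)=\min_{s\in\lambda\partial|x_i|}\big|\langle a_i,Ax-b\rangle+s\big|.\tag{2}$$

**Algorithm 1** (GCD with the post-processing of Karimireddy et al., 2019). Start from $x^0=0$ and $W_0=\emptyset$. While $x^t$ is not optimal:

1. Select a coordinate $i$.
2. Minimize $F$ along coordinate $i$ to obtain $x^{t+1}$. This is the unit proximal gradient step.
3. If $x_i^{t+1}x_i^t<0$, reset $x_i^{t+1}$ to zero.
4. Set $W_{t+1}=W_t\cup\{i\}$.

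**Selection rule 1** (Δ-GS-s; Fang et al., 2020). *Let $\Delta\in(0,1]$ and $\rho=\Delta^{-1/2}$. If*

$$\max_{i\in[d]}Q_i(x^t)\ \ge\ \rho\max_{i\in W_t}Q_i(x^t),\tag{3}$$

*select a coordinate of largest score in $[d]$. Otherwise, select one of largest score in $W_t$.*

An empty maximum is zero. Our results hold for every way of breaking ties.

**Definition 1.** An iteration is an *admission* if it selects a coordinate outside $W_t$.

**Definition 2.** The *worst-case working set* $\mathcal W_\Delta(\epsilon)$ is the supremum of $|W_t|$ over all normalized instances, in all dimensions, and all $t$ with $E_t\ge\epsilon$.

### 3.1 The price of a fixed preference

**Theorem Sketch 2.** *As $\epsilon\to0$, we have $\mathcal W_\Delta(\epsilon)=\epsilon^{-\nu(\Delta)+o(1)}$. The exponent $\nu$ equals $3$ on $(0,1/4]$ and is strictly decreasing on $[1/4,1]$.*

Theorems 5 and 6 give the precise statements.

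Table 1: Worst-case exponents, rounded. The first and last entries were known for $\lambda=0$.

| $\Delta$ | $1$ | $3/4$ | $1/2$ | $(0,1/4]$ | totally corrective |
|---|---|---|---|---|---|
| exponent | 2.74 | 2.83 | 2.93 | 3 | 1 |

## 4 Analysis

Let $\bar\rho=\min\{\Delta^{-1/2},2\}$, and define

$$H(\kappa)=\kappa\min_{z\ge1}\big\{z^{-1-\kappa}+\bar\rho(z-1)\big\},\qquad\kappa\in[1,6/5].\tag{4}$$

Section A shows that $H(\gamma)=1$ has a unique solution $\gamma\in[1,6/5)$. We set

$$\nu(\Delta)=1+2/\gamma.$$

At $\Delta=1$, the equation for $\gamma$ is Sil'nichenko's.

### 4.1 Motivation

**Lemma 3.** *On a normalized instance, every admission satisfies*

$$E_t-E_{t+1}\ \ge\ \frac{E_t^2}{2\,(1+\|x^t\|_1/\rho)^2}.\tag{5}$$

For the totally corrective algorithm, which minimizes $F$ over the working set after each admission, the term $\|x^t\|_1/\rho$ is absent. This gives $|W_t|\le2/E_t$.

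A large $\rho$ appears to have almost the same effect. However, a large $\rho$ also allows long runs of steps inside the working set, and these can inflate $\|x^t\|_1$. The next two subsections determine the size of this inflation.

### 4.2 Upper bound

**Lemma 4.** *On a normalized instance, Δ-GCD satisfies $\|x^t\|_1\le3\rho\,E_t^{-1/\gamma}$.*

**Theorem 5.** *For every $\Delta\in(0,1]$ and $\epsilon>0$,*

$$\mathcal W_\Delta(\epsilon)\le12\,\epsilon^{-\nu(\Delta)}.$$

### 4.3 Lower bound

**Theorem 6.** *Let $\Delta\in(0,1)$ and $\nu'<\nu(\Delta)$. For every sufficiently small $\epsilon$, there is a normalized instance such that:*

- *$A$ has full column rank and the minimizer has two nonzero entries;*
- *Δ-GCD reaches an iterate with $E_t\ge\epsilon$ and $|\operatorname{supp}(x^t)|=|W_t|\ge\epsilon^{-\nu'}$.*

*The instance can be chosen with $\lambda=0$, with $\lambda>0$, or with the constraint $x\ge0$ in place of the penalty.*

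For $\Delta=1$, the matching lower bound on $\mathcal W_1$ follows from the construction of Klusowski and Siegel (2023).

Our construction has two phases. In the first, $O(\log(1/\epsilon))$ columns are reused until the 1-norm nearly attains the order in Lemma 4. In the second, many new columns pass the test (3), each making very little progress.

**Corollary 7.** *Fix $\Delta\le1/4$. There are strongly convex LASSO instances with 2-sparse solutions on which reaching accuracy $\epsilon$ takes $\epsilon^{-3+o(1)}$ coordinates with Δ-GCD. On the same instances, it takes $O(\epsilon^{-2.74})$ coordinates with standard GCD and $O(1/\epsilon)$ with the totally corrective algorithm.*

In particular, Δ-GCD does not approach the totally corrective algorithm uniformly over instances.

## 5 Improved selection rule

The inflation of the 1-norm can be offset by tightening the admission test as the working set grows.

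**Selection rule 8** ($(\Delta,p)$-GS-s). *Let $\Delta\in(0,1]$ and $p>0$. When $|W_t|=k$, apply Selection rule 1 with $\Delta$ replaced by $\Delta(k+1)^{-p}$.*

This rule needs no problem constants and has the same cost per iteration. Let $\mathcal W_{\Delta,p}(\epsilon)$ be its worst-case working set, and put

$$\nu_p=\max\Big\{1,\frac3{1+p}\Big\}.$$

**Theorem 9.** *If $p\ne2$, then $\mathcal W_{\Delta,p}(\epsilon)\le C_p\,\epsilon^{-\nu_p}$, and $O_p(\Delta^{-1}\epsilon^{-\max\{3,1+p\}})$ iterations suffice to reach accuracy $\epsilon\le 1$. If $p=2$, then $\mathcal W_{\Delta,2}(\epsilon)\le\epsilon^{-1-o(1)}$.*

**Theorem 10.** *For all $\Delta\in(0,1]$ and $p>0$, we have $\mathcal W_{\Delta,p}(\epsilon)\ge\epsilon^{-\nu_p+o(1)}$. For $p<2$, the instances can be taken strongly convex, with solutions whose sparsity does not depend on $\epsilon$.*

Thus every $p>2$ matches the totally corrective guarantee up to a constant, using only single-coordinate steps. Every $p<2$ misses it by a power of $\epsilon$.

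## 6 Conclusions

A constant preference for old coordinates worsens the worst-case sparsity of GCD, while a sufficiently fast-growing preference makes it optimal. Our hard instances are ill-conditioned and have small $\lambda$, so they do not conflict with the linear rates or the experiments of Fang et al. (2020).

We have not removed the $o(1)$ from the lower bounds or decided whether $p=2$ loses a logarithmic factor. The analysis also relies on the loss being quadratic.

# Supplement

## A Preliminaries

We treat both rules together, with $p=0$ denoting Selection rule 1. Put $\rho_k=\Delta^{-1/2}(k+1)^{p/2}$ and $\rho^t=\rho_{|W_t|}$.

Projecting $b$ onto the range of $A$ changes neither the iterates nor the gaps, so we assume $b=Ax^\sharp$. Then $F(0)\le1/2$ and $0\le F^*\le\lambda$, and some minimizer satisfies $\|x^*\|_1\le1$.

Write $r_t=b-Ax^t$ and $X_t=\|x^t\|_1$. Let $Q^t$ be the selected score and $\ell_t$ the step length. In both branches of the rule,

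$$Q_i(x^t)\le Q^t\quad(i\in W_t),\qquad Q_i(x^t)\le\rho^tQ^t\quad(i\in[d]).\tag{6}$$

Also, $|\langle a_i,r_t\rangle|\le Q_i(x^t)+\lambda$.

No step crosses zero. Along a step, $F$ is therefore a quadratic with curvature $1$ and initial slope $-Q^t$, and $\ell_t\le Q^t$. Hence

$$E_t-E_{t+1}=Q^t\ell_t-\tfrac12\ell_t^2\ \ge\ \tfrac12Q^t\ell_t.\tag{7}$$

Call a step *full* if $\ell_t=Q^t$. A step that moves a coordinate off zero is full, and a step that is not full returns a coordinate to zero. So at least half of the first $t$ steps are full.

**The equation for $\gamma$.** The minimum in (4) is attained at

$$\zeta=\big((1+\kappa)/\bar\rho\big)^{1/(2+\kappa)}\in[1,e^{1/4}].$$

For $z\le e^{1/4}$, the map $\kappa\mapsto\kappa z^{-\kappa}$ is strictly increasing on $[1,6/5]$. So $H$ is continuous and strictly increasing. We have $H(1)\le1$, with equality exactly when $\bar\rho=2$. Moreover, $H$ is strictly increasing in $\bar\rho$, and $H(6/5)>1.03$ already at $\bar\rho=1$. This proves that $\gamma$ exists and is unique, and gives the properties of $\nu$ in Theorem Sketch 2.

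At $\kappa=\gamma$ we also have $\gamma\le\zeta$. Indeed, substituting $\bar\rho=(1+\gamma)\zeta^{-2-\gamma}$ into $H(\gamma)=1$ gives

$$\zeta/\gamma=\zeta^{-1-\gamma}\big(1+(2+\gamma)(\zeta-1)\big).$$

This is at least $1$, because on $[1,\zeta]$ the derivative of $z^{1+\gamma}$ is at most $2.2e^{0.3}<3\le2+\gamma$.

## B Proof of Lemma 3

By convexity,

$$E_t\le\sum_iQ_i(x^t)\big(|x_i^*|+|x_i^t|\big).\tag{8}$$

At an admission, every score is at most $Q^t$, and the scores in $W_t$ are at most $Q^t/\rho^t$. Thus $E_t\le Q^t(1+X_t/\rho^t)$. The step is full, so (7) gives (5) with $\rho=\rho^t$. ∎

## C Proofs of Lemma 4 and Theorem 5

Here $\rho$ is constant. If the run stops, extend it with $Q^t=\ell_t=0$. Let $B_t=\rho+\sum_{s<t}\ell_s$, so that $B_t\ge\rho+X_t$.

Define $\Phi$ on $[\rho,\infty)$ by linear interpolation of the values $\Phi(B_t)=2F(x^t)$. Let $Q(z)=Q^t$ on $[B_t,B_{t+1})$. If $B_\infty<\infty$, take $\Phi$ constant and $Q=0$ from $B_\infty$ on. By (7), $\Phi'\le-Q$ almost everywhere.

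We claim that

$$\Phi(y)\le Q(z)\,y+\rho\,Q(y)(z-y)+3\lambda z\qquad(\rho\le y\le z).\tag{9}$$

Let $y\in[B_s,B_{s+1})$ and $z\in[B_t,B_{t+1})$. Since $r_s=A(x^\sharp-x^s)$ and $\operatorname{supp}(x^s)\subseteq W_t$, the bounds (6) give

$$\langle r_t,r_s\rangle\le(Q^t+\lambda)B_s.$$

We also have

$$\Phi(y)\le\|r_s\|^2+2\lambda B_s-Q^s(y-B_s).$$

These two inequalities prove (9) when $s=t$. When $s<t$, combine them with

$$\langle r_s,r_s-r_t\rangle\le(Q^s+\lambda)\ell_s+(\rho Q^s+\lambda)(B_t-B_{s+1}).$$

For arguments at or beyond a finite $B_\infty$, pass to the limit along full steps, on which $Q^t=\ell_t\to0$. This proves (9).

Take $\zeta$ at $\kappa=\gamma$, and put $\vartheta=\gamma\zeta^{-1-\gamma}$. If $\rho\ge2$ then $\zeta=1$, so in every case $H(\gamma)=1$ reads $\gamma\rho(\zeta-1)=1-\vartheta$. Applying (9) with $z=\zeta y$ gives

$$(y^\gamma\Phi(y))'\le\gamma y^\gamma Q(\zeta y)-\vartheta y^\gamma Q(y)+3\gamma\zeta\lambda y^\gamma.$$

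Integrate over $[\rho,Z]$ and substitute $\zeta y$ for the variable in the first term. Since $\Phi(\rho)\le1$ and $\gamma\zeta\le1+\gamma$,

$$Z^\gamma\Phi(Z)\le\rho^\gamma+\vartheta\int_Z^{\zeta Z}y^\gamma Q(y)\,dy+3\lambda Z^{1+\gamma}.$$

The middle term is at most $(\gamma/\zeta)Z^\gamma(\Phi(Z)-\Phi(\zeta Z))$. Because $\gamma\le\zeta$, we obtain

$$\Phi(\zeta Z)\le(\rho/Z)^\gamma+3\lambda Z\qquad(Z\ge\rho).\tag{10}$$

Lemma 4 is immediate if $X_t<3\rho$. Otherwise take $Z=X_t/3$, so that $\zeta Z\le B_t$. Then (10) gives

$$2F(x^t)\le(3\rho/X_t)^\gamma+\lambda X_t\le(3\rho/X_t)^\gamma+F(x^t).$$

Since $E_t\le F(x^t)$, Lemma 4 follows.

By Lemmas 3 and 4, an admission decreases the gap by at least $E_t^{\nu+1}/32$. By convexity of $E\mapsto E^{-\nu}$, it increases $E_t^{-\nu}$ by at least $\nu/32\ge1/12$. Other steps do not decrease $E_t^{-\nu}$. Hence $|W_t|\le12E_t^{-\nu}$. ∎

## D Proof of Theorem 9

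Let $U_k$ be the gap just after the $k$th admission, with $U_0=E_0$. Put $\rho_{-1}=0$ and

$$\bar U_k=\rho_k^{-1}\sum_{j=0}^kU_j(\rho_j-\rho_{j-1}).$$

We first show that

$$E_t(1+X_t/\rho_k)\le4\bar U_k\qquad\text{whenever }|W_t|=k.\tag{11}$$

Write $\Phi_s=2F(x^s)$. If $\Phi_t<4\lambda$, then $X_t\le2$, and (11) follows from $E_t\le\bar U_k$.

Otherwise $\Phi_s\ge4\lambda$ for all $s\le t$, and therefore $\Phi_s\le4E_s$. The least-norm subgradient at $x^s$ has inner product $\|r_s\|^2-\langle r_s,b\rangle+\lambda X_s$ with $x^s$. By (6), this is at most $Q^sX_s$, and $\langle r_s,b\rangle\le\rho^sQ^s+\lambda$. Thus

$$0\le\Phi_s-\lambda-\lambda X_s\le Q^s(\rho^s+X_s).$$

Consider the potential

$$P(x,\rho)=(2F(x)-\lambda)(\rho+\|x\|_1)-\tfrac\lambda2\|x\|_1^2.$$

Let $h=X_{s+1}-X_s\le\ell_s$. With $\rho=\rho^s$ held fixed, step $s$ changes $P$ by

$$(\Phi_{s+1}-\Phi_s)(\rho^s+X_{s+1})+h(\Phi_s-\lambda-\lambda X_s)-\tfrac\lambda2h^2.$$

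If $h\le0$, every term is nonpositive. If $h>0$, the sum is nonpositive by (7) and the preceding bound.

Raising $\rho$ from $\rho_{j-1}$ to $\rho_j$ adds at most $4U_j(\rho_j-\rho_{j-1})$ to $P$. Since $P(0,0)=0$, we get $P(x^t,\rho_k)\le4\rho_k\bar U_k$. On the other hand, both $\lambda$ and $\lambda X_t/2$ are at most $\Phi_t/4$, so $P(x^t,\rho_k)\ge\frac12\Phi_t(\rho_k+X_t)$. This proves (11).

By Lemma 3 and (11), admission $k+1$ decreases the gap by at least $E_t^4/(32\bar U_k^2)$. Consequently,

$$U_{k+1}^{-3}\ge U_k^{-3}+\tfrac3{32}\bar U_k^{-2}.$$

Fix $0<\alpha\le1/\nu_p$ with $\alpha\ne p/2$, and let $\alpha'=\min\{\alpha,p/2\}$. Then $1+2\alpha'\ge3\alpha$. Suppose that $U_j\le C(j+1)^{-\alpha}$ for $j\le k$. Summation gives $\bar U_j\le c_1C(j+1)^{-\alpha'}$ for $j\le k$, and hence

$$U_{k+1}^{-3}\ge c_2C^{-2}(k+2)^{3\alpha}.$$

Here $c_1,c_2>0$ depend only on $p$ and $\alpha$. The induction closes with $C=\max\{1,1/c_2\}$. We may take $\alpha=1/\nu_p$ if $p\ne2$, and any $\alpha<1$ if $p=2$. This proves the working-set bounds.

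For the iteration count, (6), (8) and (11) give $Q^t\ge E_t^2/(4\rho_k\bar U_k)$ at every step. If $p<2$, then $\rho_k\bar U_k=O_p(\Delta^{-1/2})$. If $p>2$, then $\rho_k\bar U_k=O_p(\Delta^{-1/2}(k+1)^{p/2-1})$ and $k+1\le C/E_t$. So each full step increases $E_t^{-\max\{3,1+p\}}$ by at least a constant times $\Delta$. At least half of the steps are full. ∎

## E Proofs of Theorems 6 and 10

For $p\ge2$, take $A=I_{2k}$, $b=\mathbf 1/(2k)$ and $\lambda=0$. After $k$ admissions the gap is $1/(8k)$, which proves this case.

From now on, either $p=0$ and $\Delta<1$, or $0<p<2$. In the second case we use $\bar\rho=2$ in (4), so that $\gamma=1$. In both cases $\bar\rho>1$.

Fix $\kappa\in(\gamma,6/5)$ close enough to $\gamma$ that $H(\kappa)\le\bar\rho$. Put $\theta_0=1/H(\kappa)$, so that $5/6\le\theta_0<1$. Fix $\theta\in(\theta_0,1)$ and an integer $\bar m\ge16$ such that

$$\theta_1:=1-1/\bar m>\theta.$$

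We will attain the exponent $(1+2/\kappa)/(1+p)$. Letting $\kappa\downarrow\gamma$ then proves both theorems.

Until Section E.6 we take $\lambda=0$. The *correlation* of column $i$ is $c_i=\langle a_i,r\rangle$, and its score is $|c_i|$. Every step in the construction will be positive, so post-processing never acts. To *fire* a column means to select it and add $c_i$ to $x_i$.

### E.1 The path of the residual

The following lemma supplies the Gram matrix of a sequence of checkpoints for the residual.

**Lemma 11.** *For every $\sigma>0$, there are $\delta\in(0,\sigma)$, $\iota>0$, and an even sequence $T_i=O(e^{-(1+\kappa/2)\delta|i|})$ with the following properties. Every finite section of $(T_{j-l})$ is at least $\iota I$. The numbers $S_{jl}=e^{-\kappa\delta(j+l)/2}T_{j-l}$ satisfy*

$$S_{jl}-S_{j+1,l}=e^{\delta j}e^{-(1+\kappa)\delta l}\,\Gamma_{j-l},\tag{12}$$

*where $\Gamma_0=1/2$, $|\Gamma_i|\le\theta$ for $i<0$, and $|\Gamma_i|\le\theta\bar\rho$ for $i>0$. Moreover,*

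$$\chi:=2e^{-(1+\kappa)\delta}\Gamma_{-1}\in(1-\sigma,1).$$

*Proof.* Put $\omega=\theta_0\bar\rho\ge1$, and let $\zeta>1$ be the minimizer in (4). Define

$$\psi(z)=\begin{cases}1-\omega\kappa(z-1),&1\le z\le\zeta,\\ \theta_0\kappa z^{-1-\kappa},&z\ge\zeta,\end{cases}\qquad C(\tau)=e^{\kappa|\tau|/2}\psi(e^{|\tau|}).$$

The definitions of $\theta_0$ and $\zeta$ make $\psi$ continuously differentiable.

*Positive definiteness.* Apply $(1+\kappa/2)^2-d^2/d\tau^2$ to $C$ and take Fourier transforms. This gives

$$\big((1+\tfrac\kappa2)^2+\xi^2\big)\widehat C(\xi)=\kappa(2\omega-1)+2(1+\kappa)(1+\omega\kappa)\int_0^{\ln\zeta}e^{\kappa\tau/2}\cos(\xi\tau)\,d\tau.$$

Since $\ln\zeta\le1/4$ and $(\sin x)/x\ge-1/4$, the integral is at least

$$-\tfrac1{16}-\int_0^{1/4}(e^{0.6\tau}-1)\,d\tau>-0.09.$$

Also $1+\omega\kappa\le(2\omega-1)(1+\kappa)$, because $\omega\ge1$. The right side is therefore at least $(2\omega-1)(\kappa-0.18(1+\kappa)^2)>0$. Hence $C$ is a positive definite function.

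*Increments.* Define

$$\Gamma_C(\tau)=-\kappa^{-1}e^{-\tau}\frac d{d\tau}\big(e^{-\kappa\tau/2}C(\tau)\big).$$

For $\tau>0$, this equals $-\psi'(e^\tau)/\kappa\in(0,\omega]$, and $\Gamma_C(0+)=\omega$.

For $\tau<0$ and $z=e^{-\tau}$, it equals $z^{1+\kappa}(\psi+z\psi'/\kappa)$. This is $-\theta_0$ for $z\ge\zeta$. On $[1,\zeta]$ it is $z^{1+\kappa}(1+\omega\kappa-\omega(1+\kappa)z)$, which decreases from $1-\omega\le0$ to $-\theta_0$. So $|\Gamma_C|\le\theta_0$ for $\tau<0$.

*Smoothing.* Let $\varphi$ be the triangular probability density on $[-\tau_0,\tau_0]$, and put $\tilde C=C*\varphi$. This function is even, continuously differentiable and positive definite, and it has the same decay as $C$. Furthermore,

$$\Gamma_{\tilde C}(\tau)=\int\Gamma_C(\tau-s)\,e^{-(1+\kappa/2)s}\varphi(s)\,ds.$$

As $\tau_0\to0$, we have $\Gamma_{\tilde C}(0)\to1/2$ and $\sup|\Gamma_{\tilde C}|\le\omega+o(1)$. For $-\tau_0\le\tau\le0$, the value $\Gamma_{\tilde C}(\tau)$ is within $o(1)$ of a convex combination of $1-\omega$ and $\omega$, with weight at most $1/2$ on $\omega$. Such a combination lies in $[-\theta_0,1/2]$. Thus $\sup_{\tau\le0}|\Gamma_{\tilde C}|\le\theta_0+o(1)$.

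*Sampling.* With $T_i=\tilde C(i\delta)$, identity (12) holds with

$$\Gamma_i=\kappa\int_0^\delta e^s\,\Gamma_{\tilde C}(i\delta+s)\,ds.$$

Choose $\tau_0$ small and then $\delta$ small. Add a sufficiently small positive number to $T_0$, and rescale $T$ so that $\Gamma_0=1/2$. This gives every claim except $\chi<1$. That claim follows from positive definiteness, since $(1-\chi)/2=S_{00}-2S_{01}+S_{11}$. ∎

### E.2 Parameters

The instance begins with $k_0$ padding columns, followed by blocks $j=0,1,\ldots$. Block $j$ has integer parameters $m_j$ and $n_j$, and contains $2m_j+(2m_j-\bar m)n_j+1$ columns. Put $q_j=m_j/\bar m$. Let $k_j$ count the padding columns and the columns of blocks before $j$, and set $k_{-1}=k_0$.

**Lemma 12.** *There are constants $\theta_2,\theta_3$ with $\theta_1<\theta_2<\theta_3<1$, and an integer $J\ge0$, with the following property. For every $\delta>0$, one can choose $k_0$ and integers $m_j,n_j\ge8$, growing at most polynomially in $j$, such that $\rho_{k_0}\ge\bar\rho$ and*

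$$\begin{gathered}n_j^J\le q_j\le n_j^{J+1}/8,\qquad q_{j+1}\le e^\delta q_j,\\ \theta_2\rho_k<q_j<q_j+3/n_j<\theta_3\rho_k\qquad(k_{j-1}\le k\le k_{j+1}).\end{gathered}\tag{13}$$

*If $p=0$, one can take $k_0=0$.*

*Proof.* Suppose that $p=0$. The interval $(\rho(\bar m-1),\rho\bar m)$ has length greater than $1$, so it contains an integer $m$. Then $q=m/\bar m$ satisfies $1<\theta_1\rho<q<\rho$. Choose $\theta_1<\theta_2<q/\rho<\theta_3<1$ and $J=0$. Use this $m$ and one sufficiently large $n$ in every block.

Suppose that $0<p<2$. Choose any admissible $\theta_2,\theta_3$, and choose $J$ so that $a:=\frac p2\cdot\frac{J+2}{J+1}<1$. Set

$$m_j=\lceil\bar m\rho_{k_j}(\theta_2+\theta_3)/2\rceil,\qquad n_j=\lceil(8q_j)^{1/(J+1)}\rceil.$$

Then $k_{j+1}-k_j=O(k_j^a)$, so $k_j$ grows polynomially. As $k_0\to\infty$, we have $q_j\to\infty$ and $k_{j+1}/k_j\to1$, uniformly in $j$. All the conditions therefore hold for large $k_0$. ∎

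We now fix $\theta_2,\theta_3,J$. We apply Lemma 11 with $\sigma$ so small that

$$\chi>\theta_3,\qquad\theta_1e^{(1+\kappa)\delta}<\theta_2.$$

We then choose $k_0,m_j,n_j$ for the resulting $\delta$.

### E.3 One block

A block will move the residual from one checkpoint to the next. Fix $j$, and write $m,n,q$ for its parameters. For a large integer $N$, put

$$\beta=\chi^{1/(2N+1)},\qquad\rho_*=\rho_{k_{j+1}-1},\qquad\eta=\frac{(\rho_*-1)\beta^{2N+1/2}}{\sum_{i=0}^N\beta^{2i}}.$$

Since $\eta=O(\rho_*/N)$, we may assume $\eta<1/\bar m$. The block has three kinds of columns.

- There are $2m$ *main* columns $u_1,\ldots,u_m,v_1,\ldots,v_m$, which do almost all of the work. Among them, $v_1,\ldots,v_{\bar m}$ are called *carriers*.
- Every main column $g$ that is not a carrier has $n$ *helpers*, which get it past the admission test.
- One *brake* $s$ ends the activity of the block.

**Gram matrix.** Write each helper of $g$ formally as $h=\tilde h-g/n$, and the brake as $s=\tilde s+\frac1m\sum_iu_i$. Define a symmetric bilinear form as follows.

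- The $u_i$ are orthonormal, the $v_i$ are orthonormal, and $\langle u_i,v_{i'}\rangle=-\beta/m$.
- For helpers $h,h'$ of the same column, $\langle\tilde h,\tilde h'\rangle=\mathbf 1\{h=h'\}-1/n^2$.
- $\langle\tilde s,\tilde s\rangle=1-1/m$ and $\langle\tilde s,v_i\rangle=-\eta/m$.
- All other products among the symbols $u_i,v_i,\tilde h,\tilde s$ vanish.

Let $G$ be the matrix of this form on the columns. It has unit diagonal, and the helpers of any one column are orthonormal.

The second smallest eigenvalue of $G$ is at least $3/16$. To see this, use the basis $u_i,v_i,\tilde h,\tilde s$. At $\eta=0$, the form has one eigenvalue $1-\beta$, and all the others are at least $7/8$. The entries involving $\eta$ move the eigenvalues by less than $1/8$. The change of basis is $I+Z$, where $Z^2=0$ and $\|Z\|\le n^{-1/2}+m^{-1/2}\le1$. Its inverse therefore has norm at most $2$, which gives the bound $(3/4)/4$.

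**Initial correlations.** The vector $c^{\rm in}$ equals $q$ on the carriers, $q_g$ on the helpers of $g$, and $0$ elsewhere. The numbers $q_g$ are distinct, with

$$q_{v_i}\in(q,q+1/n),\qquad q_{u_i}\in(q+2/n,q+3/n).$$

**Intended run.** There are four stages. Columns that are tied may fire in any order.

1. Treat the non-carrier main columns $g$ in decreasing order of $q_g$. For each round $i=0,\ldots,J$, fire every helper of $g$ and then $g$, all with step $q_gn^{-i}$.
2. Fire every carrier with step $q$.
3. For each sweep $i=1,\ldots,2N$, fire every $u$-column if $i$ is odd, and every $v$-column if $i$ is even, with step $\beta^i$.
4. Fire the brake with step $\chi+(\rho_*-1)\beta^{2N+1/2}$.

Let $w>0$ be the vector of total steps, and put $c^{\rm out}=c^{\rm in}-Gw$.

**Lemma 13.** *We have $\|c^{\rm out}\|_\infty\le\theta_1$. Suppose that the block has Gram matrix $G$ and correlations $c^{\rm in}$, that it is disjoint from $W$, and that $|W|=k_j$. Suppose also that, as long as the intended run is followed, every column outside the block satisfies*

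$$\begin{cases}|c_i|\le\theta_2&\text{if }i\in W,\\ |c_i|<q&\text{if }i\notin W,\text{ in stages 1 and 2},\\ |c_i|<\chi\rho_*&\text{if }i\notin W,\text{ in stages 3 and 4}.\end{cases}\tag{14}$$

*Then the algorithm carries out all four stages.*

*Proof.* Write $\rho$ for the current threshold. By (13), $\theta_2\rho<q<q_g<\rho$ and $q_g\le2q$.

For a main column $g$, let $y_g$ be its coefficient minus $1/n$ times the sum of its helpers' coefficients. Column $g$ and its helpers affect all other columns of the block only through $y_g$. The brake has correlation

$$c_s=\bar c_u+\eta\,\bar y_v,$$

where the bars denote means over the $u$-columns and the $v$-columns.

*Stage 1.* Before $g$ is treated, all the $y$-values vanish. Each helper of an already treated column $g'$ has correlation $q_{g'}n^{-J-1}\le1/4$. All other correlations have their initial values.

At the start of round $i$, the helpers of $g$ have correlation $q_gn^{-i}$, and $c_g=0$. Firing a helper resets its own correlation to zero and raises $c_g$ by $q_gn^{-i-1}$. So $c_g$ reaches $q_gn^{-i}$ exactly when the last helper has fired. Firing $g$ then restores $y_g=0$ and leaves its helpers at $q_gn^{-i-1}$.

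Throughout, $-q_g\le y_g\le0$. The main columns on the opposite side are therefore lowered by at most $q_g/m\le1/8$, and their helpers move by at most $1/(8n)$. The brake stays within $1/4$ of zero, and nothing else changes.

Consequently, apart from $g$ and its helpers, all scores in $W$ are at most $\theta_2$, and all scores outside $W$ are below $q_g$. The latter uses the gap between the ranges of $q_{u_i}$ and $q_{v_i}$.

In round $0$, the intended columns are admitted because $q_g>\theta_2\rho$. In later rounds they lie in $W$ and have score $q_gn^{-i}\ge1$. This is the largest score in $W$, and (3) fails because all outside scores are below $\rho$.

From the end of its treatment on, each helper of $g$ has correlation $q_gn^{-J-1}-c_g/n$. This lies in $[-1/4,1/4]$ whenever $c_g\in[0,1]$, which holds in all the remaining stages.

*Stage 2.* Each carrier raises every $u$-correlation by $\beta/\bar m$. Until the last carrier fires, these correlations are at most $\theta_1$, and $0\le c_s\le\theta_1+\eta<q$. The remaining carriers thus have the largest score, and they are admitted because $q>\theta_2\rho$. Afterwards the $u$-correlations equal $\beta$ and the $v$-correlations vanish.

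*Stage 3.* Only the brake remains to be admitted, so the threshold is $\rho_*$. In sweep $i$, the columns waiting to fire have correlation $\beta^i>\chi>\theta_2$, while the opposite side rises from $0$ to $\beta^{i+1}$. The largest score in $W$ is therefore $\beta^i$.

The mean $\bar y_v$ increases to its final value $\sum_{i=0}^N\beta^{2i}$. Hence, during sweep $i$,

$$0\le c_s\le\beta^i+(\rho_*-1)\beta^{2N+1/2}<\rho_*\beta^i.$$

Together with (14), this shows that (3) fails and the sweep continues.

*Stage 4.* The largest score in $W$ is now $\chi$, whereas

$$c_s=\chi+(\rho_*-1)\beta^{2N+1/2}\in(\rho_*\chi,\rho_*).$$

So the brake is admitted. By (13), its step satisfies $\chi/\bar m<c_s/m<1/8$. The $u$-correlations become $\chi-c_s/m\in(0,\theta_1)$, and the $v$-correlations become $(\beta+\eta)c_s/m\le1/4$. These values depend only on the intended run, which proves the bound on $c^{\rm out}$. ∎

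### E.4 Assembling the instance

We use blocks $0,\ldots,K-1$, and let $K\to\infty$. Put

$$M=e^{\sqrt K},\qquad\alpha_j=e^{-(1+\kappa)\delta j}/M.$$

Block $j$ will run with all correlations and steps multiplied by $\alpha_j$. The notation $\tilde O$ hides factors polynomial in $K$, uniformly over the blocks and their values of $N$.

Stages 1, 2 and 4 have total step length $\tilde O(1)$. Alternating sums of the $\beta^i$ are bounded by $1$, so the coefficient vector of a block always lies within $\tilde O(1)$ of a multiple of the indicator of its main columns. Over those columns, $c^{\rm in}$ has mean $1/2$ and $c^{\rm out}$ has mean $\chi/2+\tilde O(1/N)$. Therefore

$$\begin{gathered}\|w\|_1=\frac{2(1-\chi)}{\ln(1/\chi)}\,mN+\tilde O(1),\\ \langle w,c^{\rm in}\rangle=\tfrac12\|w\|_1+\tilde O(1),\qquad\langle w,c^{\rm out}\rangle=\tfrac\chi2\|w\|_1+\tilde O(1).\end{gathered}\tag{15}$$

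Likewise, every intermediate coefficient vector is $\vartheta w+\tilde O(1)$ for some $\vartheta\in[0,1]$, and we may take $\vartheta=0$ in stages 1 and 2.

By (15), we can choose $N$ in block $j$ so that

$$\Lambda_j:=\alpha_j\|w_j\|_1=Me^{\delta j}\big(1+\tilde O(M^{-2})\big).$$

Then $1/N=\tilde O(M^{-2})$, so $\eta<1/\bar m$ for large $K$.

**Checkpoints.** Modify the three central diagonals of the symmetric matrix $(S_{jl})_{0\le j,l\le K}$. Keep $S_{KK}$, and work backwards so that

$$\tilde S_{j,j+1}-\tilde S_{j+1,j+1}=\alpha_j^2\langle w_j,c_j^{\rm out}\rangle,\qquad\tilde S_{jj}-\tilde S_{j,j+1}=\alpha_j^2\langle w_j,c_j^{\rm in}\rangle.\tag{16}$$

By (12), the corresponding differences for $S$ are $\frac\chi2e^{-\kappa\delta j}$ and $\frac12e^{-\kappa\delta j}$. By (15), the modified entries in row $j$ therefore change by $\tilde O(M^{-2})e^{-\kappa\delta j}$.

For large $K$, the matrix $(e^{\kappa\delta(j+l)/2}\tilde S_{jl})$ is thus at least $\frac\iota2I$. So $\tilde S$ is the Gram matrix of a basis $R_0,\ldots,R_K$ of a Euclidean space $V$, and

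$$\|v\|^2\le\frac2\iota\sum_le^{\kappa\delta l}\langle v,R_l\rangle^2\qquad(v\in V).\tag{17}$$

Also, $\|R_j\|^2=(T_0+o(1))e^{-\kappa\delta j}$.

**Block columns.** For column $i$ of block $j$, define $\pi_i\in V$ by

$$\langle\pi_i,R_l\rangle=\begin{cases}\alpha_jc_i^{\rm in},&l=j,\\ \alpha_jc_i^{\rm out},&l=j+1,\\ \langle R_j-R_{j+1},R_l\rangle/\Lambda_j,&\text{otherwise}.\end{cases}\tag{18}$$

By (12), the last value is $\alpha_l(\Gamma_{j-l}+\tilde O(M^{-2}))$. So (17) gives $\|\pi_i\|=\tilde O(1/M)$. Taking inner products with each $R_l$ and using (16), we find the exact identity

$$\alpha_j\sum_i(w_j)_i\,\pi_i=R_j-R_{j+1}.\tag{19}$$

Let $\Pi_j$ be the Gram matrix of these $\pi_i$. By (18) and (19),

$$\Pi_jw_j=c_j^{\rm in}-c_j^{\rm out}=G_jw_j.$$

So $0$ is an eigenvalue of $G_j-\Pi_j$. The second smallest eigenvalue of this matrix is at least $3/16-\tilde O(M^{-2})>0$. Hence $G_j-\Pi_j$ is positive semidefinite, with kernel spanned by $w_j$.

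Realize it as the Gram matrix of vectors $\pi_i'$ in a new orthogonal space, one space for each block. Set $a_i=\pi_i+\pi_i'$. Block $j$ then has Gram matrix exactly $G_j$.

**Remaining columns.** The vectors $\mathbf e,\mathbf e',\mathbf e''$, the fillers $f_i$, and the $k_0$ padding columns are orthonormal, and orthogonal to everything defined so far.

- The two *target* columns are $R_0/M'\pm\sqrt{1-\|R_0\|^2/M'^2}\;\mathbf e$. The decay of $T$ gives $|\langle R_0,R_l\rangle|=O(M\alpha_l)$. We take $M'$ to be a large constant times $M$, so that their correlations with each $R_l$ are at most $\alpha_l/2$ in absolute value.
- The *final group* consists of $D=\lceil e^{(2+\kappa)\delta K/(1+p)}\rceil$ *fillers* $f_1,\ldots,f_D$ and the pair

$$g_\pm=\mu\Big(\frac{R_K}{\|R_K\|}+\mathbf e'-\frac1{\sqrt D}\sum_if_i\Big)\pm\sqrt{1-3\mu^2}\;\mathbf e'',\qquad\mu=\frac{q_K\alpha_K}{\|R_K\|}=\tilde O(1/M).$$

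Let $b$ be $R_0$ plus the sum of the padding columns. Then $b=Ax^\sharp$, where $x^\sharp\ge0$ has $k_0+2$ nonzero entries and $\|x^\sharp\|_1=k_0+M'=O(M)$.

The matrix $A$ has full column rank. Indeed, consider a vanishing combination of its columns. The components outside $V$ force zero coefficients on the padding and the final group, equal coefficients on the two targets, and a multiple of $w_j$ on block $j$. By (19), what remains is a combination of the independent vectors $R_0$ and $R_j-R_{j+1}$.

### E.5 The run

The padding columns have score $1$, and all other initial scores are $\tilde O(1/M)$. So the padding columns fire first, leaving the residual $R_0$.

**The blocks.** Suppose that the residual is $R_j$ with $j<K$, and that $W$ consists of the padding and the blocks before $j$. By (18), block $j$ has correlations $\alpha_jc_j^{\rm in}$.

During its intended run, (19) shows that the component of the residual in $V$ is

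$$(1-\vartheta)R_j+\vartheta R_{j+1}+\alpha_j\tilde O(1/M),$$

with $\vartheta=0$ in stages 1 and 2. The rest of the residual is orthogonal to every column outside the block. It therefore suffices to bound correlations with $R_j$ and $R_{j+1}$. The following bounds are on absolute values, in units of $\alpha_j$, and hold up to $o(1)$.

- A column of an earlier block has correlation at most $\theta_1e^{(1+\kappa)\delta}<\theta_2$ with both checkpoints.
- A column of a later block has correlation at most $\theta\bar\rho<\theta_2\bar\rho<q_j$ with $R_j$. With $R_{j+1}$ it has at most $\max\{\theta\bar\rho,\,q_{j+1}+3/n_{j+1}\}\le\theta_3\rho_*$.
- The targets have correlation at most $1/2$. The padding columns and fillers have correlation zero.

For the pair $g_\pm$, Cauchy–Schwarz and $q_K\le e^{\delta(K-l)}q_l$ give

$$|\langle g_\pm,R_l\rangle|\le\mu\|R_l\|\le(1+o(1))\,e^{-\kappa\delta(K-l)/2}q_l\alpha_l.$$

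At $l=j$, this is below $q_j\alpha_j$ by a fixed factor. At $l=j+1$, it is at most $(1+o(1))\theta_3\rho_*\alpha_j$.

Since $q_j<\theta_3\rho_*$ and $\theta_3<\chi$, condition (14) holds for large $K$. By Lemma 13 and (19), the algorithm runs block $j$ and arrives exactly at $R_{j+1}$. By induction, it reaches $R_K$.

**The final group.** As long as only this group fires, the residual is $\vartheta R_K$ plus a vector orthogonal to $V$ and to all other columns. Here $|\vartheta|\le1$, because the residual norm does not increase. So all other scores remain at most $\theta_2\alpha_K$.

Let $t$ be the first iteration from now on with $Q^t\le\theta_2\alpha_K$. It exists because each earlier step decreases $F$ by a fixed positive amount. Until time $t$, only the final group fires. Its distinct columns have nonpositive inner products, and its initial correlations are nonnegative. Hence its correlations remain nonnegative and its steps are positive.

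The columns $g_\pm$ start with correlation $q_K\alpha_K$, and the fillers start with zero. By (13), one of $g_\pm$ is admitted first. This raises the correlation of the other, and raises those of the fillers only to $\mu q_K\alpha_K/\sqrt D$. So the other is admitted second.

Let $X$ be the sum of the coefficients of $g_\pm$ at time $t$. Their mean correlation is at least $\mu\|R_K\|-3\mu^2X$. By (6), it is at most $\theta_2\alpha_K\le\theta_2\mu\|R_K\|$. Thus

$$\mu X\ge(1-\theta_2)\|R_K\|/3.$$

A filler outside $W_t$ would have correlation $\mu X/\sqrt D$. The total number of columns is $d=O(D)$, so (6) would give

$$\mu X\le\sqrt D\,\rho_d\,\alpha_K=O\big(D^{(1+p)/2}\alpha_K\big)=O(\|R_K\|/M).$$

For large $K$, these two bounds contradict each other. Hence all $D$ fillers belong to $W_t$.

The unit vector $(R_K/\|R_K\|-\mathbf e')/\sqrt2$ is orthogonal to the final group, so $\|r_t\|^2\ge\|R_K\|^2/2$. Now rescale $b$ so that $\|x^\sharp\|_1=1/2$. For some constant $c>0$,

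$$E_t\ge\epsilon_K:=c\,e^{-\kappa\delta K-2\sqrt K},\qquad|W_t|\ge D=\epsilon_K^{-(1+2/\kappa)/(1+p)+o(1)}.$$

All steps were positive, so $\operatorname{supp}(x^t)=W_t$. Since $\log\epsilon_{K+1}/\log\epsilon_K\to1$, the bound extends to every sufficiently small $\epsilon$. This proves both theorems for $\lambda=0$.

### E.6 Regularization and constraints

The analysis of the run used only two properties of the scores. First, $Q_i\le|c_i|$. Second, the score and the step both equal $c_i$ when $c_i\ge0$. Both properties hold under the constraint $x\ge0$, and $x^\sharp$ remains the minimizer.

For the LASSO, replace $b$ by $b+\lambda A(A^TA)^{-1}\mathbf 1$, and continue to write $c_i=\langle a_i,b-Ax\rangle$ with the old $b$. On $x\ge0$, the new objective equals $\frac12\|Ax-b\|^2$ plus a constant. The score is $|c_i|$ if $x_i>0$, and $(|c_i+\lambda|-\lambda)_+$ if $x_i=0$. So both properties hold again.

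The minimizer is still $x^\sharp$, because $\mathbf 1\in\partial\|x^\sharp\|_1$. The new least-squares solution is $x^\sharp+\lambda(A^TA)^{-1}\mathbf 1$, which has 1-norm at most $1$ for small $\lambda>0$. The instance is therefore normalized, and the same bounds on the gap and the support apply. ∎
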